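# Asynchronous Subspace Optimisation of Nonsmooth Convex Functions with Unknown Block Structure

Claude

*Autonomous unpublished manuscript*

Fischer and Helmberg minimise a convex function by asynchronous processes on coordinate subspaces that detect dependencies between variables along the way. Their convergence theorem requires a nonempty bounded set of minimisers and gives no rate. We present a subspace method for which detecting dependencies provably saves oracle calls. Suppose that a convex function of $m$ variables is a sum over unknown disjoint blocks of at most $b$ variables, and that each block of the returned subgradient depends only on its own variables. If each call serves all running processes, the method reaches relative accuracy $\varepsilon$ with $O(b\log\frac1\varepsilon)$ calls to the oracle of the sum. To this is added a polynomial in $b$, $\log m$ and the logarithm of the norm of a minimiser. The best general bound is $O(m\log\frac1\varepsilon)$, and our leading term is of optimal order among deterministic methods even if the blocks are known. The same order of linear convergence holds asymptotically if the structure is present only on a compact box around the minimisers. The values converge to the infimum for every convex function and all finite delays. The method synchronises occasionally, only oracle calls are counted, and the additive polynomial has high degree.

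**Keywords:** convex optimisation, parallel programming, cutting plane methods, oracle complexity
**MSC 2020:** 90C25; 90C06, 90C60, 65Y05

## 1 Introduction

For a convex function $f\colon\mathbb R^M\to\mathbb R$, $M=\{1,\dots,m\}$, we study the problem

$$\text{minimise } f(y),\qquad y\in\mathbb R^M. \tag{P}$$

The only access to $f$ is an oracle that returns $f(y)$ and some $g(y)\in\partial f(y)$. By storing its answers we may regard $g$ as a function of $y$.

Fischer and Helmberg [9] solve (P) by asynchronous bundle processes on coordinate subspaces, which are enlarged when the subgradients indicate a dependency. Their main result [9, Theorem 12] states that, if $\operatorname{Arg\,min}f$ is nonempty and bounded, the centres have a cluster point and all cluster points are optimal. It does not show that small subspaces are of any benefit. For a function given by a single oracle they expect none, because each process has to evaluate all of $f$. We show that the benefit can be as large as if the independent subspaces had been known from the start.

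**Definition 1.** Let $X\subseteq\mathbb R^M$ be a box, *i. e.* a product of intervals. We say that $f$ *splits on $X$ with block size $b$* if there are a partition $\mathcal B$ of $M$ into *blocks* of at most $b$ elements and functions $f_B$ with

$$f(y)=\sum_{B\in\mathcal B}f_B(y_B)\quad\text{for all }y\in X, \tag{Sep1}$$

$$g_B(y)=g_B(y')\quad\text{for all }B\in\mathcal B\text{ and all rational }y,y'\in X\text{ with }y_B=y'_B. \tag{Sep2}$$

Every $f$ splits with block size $m$. Condition (Sep2) holds if the oracle adds up fixed oracles of the $f_B$. For any other oracle it can be enforced by a random shift (Remark 13).

The blocks cannot be determined in a preprocessing step. For example, $\max\{\|y\|^2,\ 2\langle p,y\rangle-\|p\|^2+\eta\}$ couples all variables, yet it differs from the separable function $\|y\|^2$ only within distance $\sqrt\eta$ of $p$. A method must therefore be correct while some dependencies are still undetected.

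Our method is deterministic and is given neither the blocks, nor $b$, nor any bound on $f$ or its minimisers. Its centres $\hat y$ have the following properties. The call counts refer to schedules in which each call serves all running processes. Slower schedules cost a factor defined in Section 2.

- For every convex $f$ and all finite delays, $f(\hat y)$ decreases to $\inf f$. This contains the conclusion of [9, Theorem 12].
- If $f$ splits on $\mathbb R^M$ with block size $b$ and has a minimiser $y^*$, the error is at most $\varepsilon(\max_{[-1,1]^M}f-\min f)$ after
$$O\big(b\log\tfrac1\varepsilon+(b+\log m+\log(2+\|y^*\|_\infty))^{61}\big)$$
calls (Theorem 12). For bounded $b$ and $\|y^*\|_\infty$ and for $\varepsilon=1/m$, this is polylogarithmic in $m$.
- If $f$ has a minimiser and splits with block size $b$ on a compact box containing all minimisers in its interior, the error after $t$ calls is eventually at most $e^{-ct/b}$. Here $c>0$ is an absolute constant (Theorem 14).

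No deterministic method has a better order than $b\log\frac1\varepsilon$ (Observation 16).

These are results on a new method, not on the algorithm of [9], and they concern oracle complexity only. The method compares subgradients exactly and computes volumes and centroids in its subspaces. We have not optimised the exponent 61. In contrast to [9], the processes synchronise at the end of each *epoch*, which consists of three steps.

**1. Subspace optimisation.** Each process runs a cutting plane method on its own coordinates as if they were independent of the others. One oracle call serves many processes.

**2. Subspace update.** Each process condenses its cuts to a few essential ones. These are recombined into probe points, whose cuts are valid for the unknown blocks. The probes preserve the progress made when subspaces are merged later.

**3. Dependency detection.** The probes and a small part of the other points are examined for dependencies, and dependent subspaces are merged.

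We use two classical results.

**Theorem 2.** *(i) (Grünbaum [10]) A closed halfspace containing the centroid of a convex body in $\mathbb R^n$ contains at least the fraction $(\frac n{n+1})^n>\frac1e$ of its volume.*

*(ii) (Bárány, Katchalski and Pach [1]) A finite family of convex sets in $\mathbb R^n$ whose intersection has volume $v$ has a subfamily of at most $2n$ members whose intersection has volume at most $n^{2n^2}v$.*

Section 2 fixes the parallel model, and Section 3 solves (P) on a box. Section 4 removes the box and all parameters, Section 5 treats local structure, and Section 6 contains the lower bound.

**Literature review.** Asynchronous bundle methods have been developed further for sums of functions with separate oracles [8, 11]. For the proximal bundle method, optimal rates under Lipschitz, smoothness and growth conditions are given in [6], and linear convergence under piecewise smoothness is studied in [14]. For general convex functions, the centre of gravity method [13, 17] needs $O(m\log\frac1\varepsilon)$ calls, which is optimal [16].

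The closest complexity result is due to Dong et al. [7]. They minimise a sum of functions of $d_i$ variables with $\tilde O(\sum_i d_i\log\frac1\varepsilon)$ calls. Their summands may overlap, but the supports must be known and each summand needs its own oracle. Additive structure has also been learned from queries, for smooth functions [18] and approximately on average [3]. We know of no earlier bound for minimisation with unknown blocks that is logarithmic in $1/\varepsilon$ and sublinear in $m$.

Several of our tools are borrowed. Adaptive subspaces with automatic dependency detection come from [9], and sharing one evaluation among independent variables from [5]. Finding a relevant variable by interpolating between two inputs is standard in learning theory [2], and our colourings are those of Kautz and Singleton [12]. The weights (1) below are accuracy certificates in the sense of [15], and the audit uses reweighting as in [4].

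## 2 The Parallel Framework

In Sections 2 and 3, $X$ is a compact box with rational vertices and nonempty interior, and $o$ is its midpoint. For $J\subseteq M$ let $X_J$ be the projection of $X$, with volume normalised to $\operatorname{vol}X_J=1$. The point $y_{|J}$ equals $y$ on $J$ and $o$ elsewhere. We call $y$ *regular for $J$* if $g_J(y)=g_J(y_{|J})$.

The method maintains a partition $\mathcal J$ of $M$ into *subspaces*. The process of $J\in\mathcal J$ posts a candidate in the $J$-part of a shared vector, initially $o$. Evaluation processes read this vector and call the oracle. The process of $J$ completes a *step* with the first returned point whose $J$-part is its candidate. The other coordinates of that point are whatever the other processes had posted.

Delays are arbitrary but finite, and every posted candidate is eventually evaluated. A schedule has *lag $d$* if each running subspace process completes a step during any $d$ consecutive calls of this kind. Lag 1 means that each call serves all running processes.

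For a finite nonempty $Y\subset X$ and $x\in X_J$ put

$$\psi_{J,Y}(x):=\max_{y\in Y}\langle g_J(y),x-y_J\rangle,\qquad K_{J,Y}(\eta):=\{x\in X_J\colon\psi_{J,Y}(x)\le\eta\},\qquad \delta_{J,Y}:=-\min_{X_J}\psi_{J,Y}.$$

Enlarging $Y$ can only decrease $K_{J,Y}(\eta)$ and the *depth* $\delta_{J,Y}$.

**Observation 3.** *The following statements hold.*

*(i) If $\delta_{J,Y}>0$ and $\eta\ge0$, then $\operatorname{vol}K_{J,Y}(\eta)\le(1+\eta/\delta_{J,Y})^{|J|}\operatorname{vol}K_{J,Y}(0)$.*

*(ii) If $B$ is a disjoint union of sets $J$, then $\delta_{B,Y}\ge\sum_J\delta_{J,Y}$, and $\prod_JK_{J,Y}(\eta)\subseteq K_{B,Y}(|B|\eta)$ for $\eta\ge0$.*

*(iii) If all points of $Y$ are regular for $J$, then $\delta_{J,Y}\ge0$.*

*(iv) There is a probability vector $\lambda$, supported on at most $|J|+1$ points of $Y$, with*

$$\sum_y\lambda_y\langle g_J(y),x-y_J\rangle\ge-\delta_{J,Y}\quad\text{for all }x\in X_J. \tag{1}$$

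**Proof.** For (i), contract $K_{J,Y}(\eta)$ towards a minimiser of $\psi_{J,Y}$ by the factor $\delta_{J,Y}/(\delta_{J,Y}+\eta)$. The image lies in $K_{J,Y}(0)$. Part (ii) follows from $\psi_{B,Y}\le\sum_J\psi_{J,Y}$.

In (iii), each $g_J(y)$ is a subgradient at $y_J$ of $x\mapsto f(x,o_{M\setminus J})$. Hence $\psi_{J,Y}\le0$ at a minimiser of this function over $X_J$.

In (iv), the convex sets $\{x\in X_J\colon\langle g_J(y),x-y_J\rangle<-\delta_{J,Y}\}$, $y\in Y$, have empty intersection. By Helly's theorem, at most $|J|+1$ of them have empty intersection. Apply the minimax theorem to these. □

## 3 The Subspace Method on a Box

Fix integers $\beta\ge\max\{24,\log_2m\}$ and $\tau\ge\beta^4$, and a prime $q\in[2\beta^3,4\beta^3]$. Put

$$A:=\beta^{10},\qquad E:=5\beta^{13},\qquad Q:=\beta^2E,\qquad T:=E\tau,\qquad \kappa:=1-1/e.$$

The method runs $E$ epochs of $\tau$ steps per process. It starts with singletons as subspaces. If a merge ever produces a subspace of more than $\beta$ elements, the run is abandoned and returns $o$. The method is defined for every $f$, and its accuracy is analysed under the following hypothesis.

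**Assumption 4.** *The function $f$ splits on $X$ with block size $b\le\beta$.*

Applying the subgradient inequality to points that differ only on a block $B$, we then obtain

$$f_B(x_B)\ge f_B(y_B)+\langle g_B(y),x_B-y_B\rangle\quad\text{for all }x,y\in X. \tag{2}$$

### 3.1 Dependency Detection

Associate with a subspace $J$ the polynomial over $\mathbb F_q$ whose coefficients are the $\beta$ binary digits of $\min J-1$. Its value at $a\in\mathbb F_q$ is the *colour* $c_a(J)\in\{0,\dots,q-1\}$. Two different subspaces have the same colour for fewer than $\beta$ values of $a$.

Given a rational $y\in X$, the procedure Detect($y$) does the following. For all $a,i\in\mathbb F_q$ and $k\in\{0,\dots,q\}$ it evaluates $y_{|S(a,i,k)}$. Here $S(a,i,k)$ is the union of the subspaces whose colour under $a$ equals $i$ or is less than $k$. This takes $O(\beta^9)$ calls.

A colour $k$ is *pivotal* for $(J,a)$ if $g_J$ differs at the two points belonging to $S(a,c_a(J),k)$ and $S(a,c_a(J),k+1)$. The procedure reports the *edge* $(J,J')$ if $c_a(J')$ is pivotal for $(J,a)$ for at least $\beta^2$ values of $a$.

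**Lemma 5.** *Suppose Assumption 4 holds and each subspace lies in a block. Then each reported edge joins two different subspaces of one block. If $y$ is not regular for $J$, then Detect($y$) reports an edge starting at $J$.*

**Proof.** Let $J\subseteq B$. The colour of $J$ itself is never pivotal. By (Sep2), a pivotal colour is therefore the colour of another subspace in $B$. A subspace outside $B$ shares its colour with one of these for fewer than $\beta^2$ values of $a$. This proves the first claim.

For at least $q-\beta^2\ge\beta^3$ values of $a$, no other subspace in $B$ has the colour of $J$. For such $a$, the observed value of $g_J$ is $g_J(y_{|J})$ at $k=0$ and $g_J(y)$ at $k=q$. If these differ, some colour is pivotal. By the pigeonhole principle, one of the other subspaces in $B$ carries a pivotal colour for at least $\beta^2$ values of $a$. □

To *merge* means to unite the subspaces in each connected component of the reported edges. Under Assumption 4, Lemma 5 shows by induction that every subspace always lies in a block. In particular, the run is not abandoned.

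### 3.2 Subspace Optimisation and Subspace Update

The process of $J$ maintains a set $Y_J$ of evaluated points and stops if $\delta_{J,Y_J}\le0$. Otherwise $K_{J,Y_J}(0)$ is a convex body. The process then posts a rational candidate in this body such that every halfspace with the candidate on its boundary contains at most the fraction $\kappa$ of the body's volume. By Theorem 2(i), all points sufficiently close to the centroid have this property. The evaluated point is added to $Y_J$. If the depth is still positive, the new subgradient is nonzero on $J$, so $\operatorname{vol}K_{J,Y_J}(0)$ has shrunk by the factor $\kappa$.

At the end of an epoch, $Y_J$ is condensed to a *digest* $D_J$. We write $\delta_J:=\delta_{J,Y_J}$, and $\lambda^J$ denotes the weights (1) for $Y_J$.

**Lemma 6.** *There is a set $D_J\subseteq Y_J$ of at most $w:=2\beta Q+\beta+1$ points that contains the support of $\lambda^J$ and satisfies $\delta_{J,D_J}=\delta_J$ and*

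$$\operatorname{vol}K_{J,D_J}(\eta)\le\max\big\{e^{-T},\ e^{\tau/\beta^2}|J|^{2|J|^2}\operatorname{vol}K_{J,Y_J}(\eta)\big\}\quad\text{for all }\eta. \tag{Dig}$$

**Proof.** Fix $i\in\{1,\dots,Q\}$. For $D\subseteq Y_J$ with $1\le|D|\le2|J|$, the sets $\{\eta\colon\operatorname{vol}K_{J,D}(\eta)\le e^{-i\tau/\beta^2}\}$ are closed downwards, hence ordered by inclusion. Choose $D^i$ for which this set is largest. Let $D_J$ be the union of all $D^i$ and the support of $\lambda^J$. Then (1) and $D_J\subseteq Y_J$ give $\delta_{J,D_J}=\delta_J$.

Given $\eta$, put $v:=|J|^{2|J|^2}\operatorname{vol}K_{J,Y_J}(\eta)$. If $v>e^{-\tau/\beta^2}$, then (Dig) is trivial. Otherwise take the largest $i\le Q$ with $v\le e^{-i\tau/\beta^2}$. By Theorem 2(ii), some admissible $D$ has $\operatorname{vol}K_{J,D}(\eta)\le v$. Thus $\operatorname{vol}K_{J,D^i}(\eta)\le e^{-i\tau/\beta^2}$. This bound equals $e^{-T}$ if $i=Q$, and it is less than $e^{\tau/\beta^2}v$ otherwise. □

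All these choices are made by a fixed rule from $J$ and $Y_J$. Each subspace now prepares two lists.

- The *long list* has length $w$ and contains every point of $D_J$, with repetitions if necessary.
- The *short list* has length $q$ and contains each point $y$ exactly $\lfloor q\lambda^J_y\rfloor$ times, except that the remaining places are also filled with one point of largest weight.

At most $\beta$ places remain, and the largest weight is at least $1/(\beta+1)$. So each $y$ occurs at most $(q+\beta(\beta+1))\lambda^J_y$ times in the short list.

For $a,i\in\mathbb F_q$, $r\le w$ and $s\le q$ we form a *probe* $z$. If $c_a(J)=i$, then $z_J$ is copied from entry $r$ of the long list of $J$. Otherwise it is copied from entry $s$ of the short list. The point copied from is the *source* of $z$ for $J$. Let $P$ be the set of these $O(\beta^{25})$ probes.

**Lemma 7.** *Let Assumption 4 hold and let $B$ be a block. For each subspace $J\subseteq B$, let $\varphi_J\colon D_J\to\mathbb R$ have mean $\mu_J$ under $\lambda^J$. Put $\gamma:=\max_J\max_{y\in D_J}(\varphi_J(y)-\mu_J)\ge0$. Then the sources $y^J$ of some probe satisfy*

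$$\sum_{J\subseteq B}\varphi_J(y^J)\ge\sum_{J\subseteq B}\mu_J+\frac\gamma2 .$$

**Proof.** Let $\gamma$ be attained at entry $r$ of the long list of $J_0$. Let $p\le\beta-1$ be the number of other subspaces in $B$. For each of them, $\gamma+\mu_J-\varphi_J$ is nonnegative and has mean $\gamma$ under $\lambda^J$. Its average over the short list is therefore at most $(1+\beta(\beta+1)/q)\gamma$.

Since $p\beta(\beta+1)\le q/2$, there is a position $s$ at which these $p$ functions sum to at most $p\gamma+\gamma/2$. At this position, $\sum_{J\ne J_0}(\varphi_J-\mu_J)\ge-\gamma/2$. Choose $a$ such that no other subspace in $B$ has the colour $i=c_a(J_0)$. The probe for $(a,i,r,s)$ has the required property. □

A point $y\in D_J$ is a *witness* for $J$ if it is the source of a probe $z$ with $g_J(z)\ne g_J(y)$. Because $y_{|J}=z_{|J}$, one of $y$ and $z$ is then not regular for $J$. A subspace without a witness is *confirmed*. Define $\bar x\in X$ by $\bar x_J:=\sum_y\lambda^J_y\,y_J$.

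**Corollary 8.** *Let Assumption 4 hold. Suppose all subspaces $J$ in a block $B$ are confirmed and all probes are regular for them. Put $\delta:=\sum_{J\subseteq B}\delta_J$. Then*

*(i) $\delta_J\ge0$ for all $J\subseteq B$, and $\delta_{B,P}\le\delta$,*

*(ii) $K_{B,P}(0)\subseteq\prod_{J\subseteq B}K_{J,D_J}(2\delta)$,*

*(iii) $f_B(\bar x_B)-\min_{X_B}f_B\le\delta$.*

**Proof.** Each point of $D_J$ is the source of a regular probe and has the same $g_J$, so it is regular. Hence $\delta_J=\delta_{J,D_J}\ge0$ by Observation 3(iii).

Fix $x\in X_B$ and put $\varphi_J(y):=\langle g_J(y),x_J-y_J\rangle$. By (1), $\mu_J\ge-\delta_J$. As the subspaces are confirmed, the sum in Lemma 7 equals $\langle g_B(z),x-z_B\rangle$ for the probe $z$. Thus $\psi_{B,P}(x)\ge-\delta$, which completes (i). For any $J\subseteq B$ we also have $\gamma\ge\psi_{J,D_J}(x_J)-\mu_J$. Therefore $\psi_{B,P}(x)\ge-\delta+\frac12\psi_{J,D_J}(x_J)$, which gives (ii).

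For (iii), let $x$ minimise $f_B$ over $X_B$, and add $\langle g_J(\bar x),y_J-\bar x_J\rangle$ to $\varphi_J(y)$. This does not change $\mu_J$. By Lemma 7 and (2), some probe $z$ satisfies

$$-\delta\le\langle g_B(z),x-z_B\rangle+\langle g_B(\bar x),z_B-\bar x_B\rangle\le f_B(x)-f_B(\bar x_B).\qquad\square$$

Calling Detect for every point evaluated by the subspace processes would be too expensive. Instead, each epoch contains one *audit*, guided by weights $\omega_j$, $j\in M$.

The points evaluated for the subspace processes in this epoch are divided into $A$ classes of sizes as equal as possible. Each subspace with a witness among these points names one such witness. Let $U$ be the union of these subspaces. Choose a class such that the union $U'$ of the subspaces naming a point of this class satisfies $\omega(U')\ge\omega(U)/A$. Call Detect for all points of the class. Finally, halve the weights on $U'$ and multiply those on $U\setminus U'$ by $1+\frac1{2A}$. The total weight does not increase.

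**Algorithm 1:** SolveBox($X,\beta,\tau$)

```
   𝒥 ← {{j} : j ∈ M},  Z ← {o},  ω_j ← 1 for all j;  evaluate o
   repeat E times                                       // epochs
1      asynchronously for J ∈ 𝒥: set Y_J ← Z, perform up to τ steps
2      form digests and probes P, evaluate P, set Z ← Z ∪ P
3      call Detect(z) for all z ∈ Z, then perform the audit
4      merge
   repeat β times                                       // closing passes, Z fixed
5      set Y_J ← Z for J ∈ 𝒥, form digests, probes P and the point x̄
6      call Detect(z) for all z ∈ Z ∪ P, then merge
   return x̄ of the last pass
```

In line 1 a process stops before its $\tau$-th step only if its depth is no longer positive. Line 2 starts when all processes have stopped.

### 3.3 Convergence Analysis

Let Assumption 4 hold and fix a block $B$. An epoch is *clean* for $B$ if all subspaces in $B$ are confirmed and none of them is merged. By Lemma 5, Corollary 8 applies in such an epoch. Different blocks may have different clean epochs, so we argue for each block separately.

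**Lemma 9.** *At most $E/\beta$ epochs are not clean for $B$.*

**Proof.** Fewer than $\beta$ epochs contain a merge in $B$. All probes and all points of $Z$ are passed to Detect. If a witness for $J$ is passed to Detect as well, Lemma 5 yields an edge starting at $J$. This has two consequences. First, in an epoch without a merge in $B$, each unconfirmed $J\subseteq B$ lies in $U\setminus U'$. Second, whenever a coordinate $j$ lies in $U'$, its subspace grows, which happens fewer than $\beta$ times.

Suppose that $j\in U\setminus U'$ in $k$ epochs. Then at the end

$$2^\beta\ge m\ge\omega_j\ge2^{-\beta}\big(1+\tfrac1{2A}\big)^k\ge2^{-\beta+k/(2A)},$$

so $k\le4A\beta$. Summing over $j\in B$ gives at most $\beta+4A\beta^2\le E/\beta$ epochs. □

We measure progress by $V(Z):=\operatorname{vol}K_{B,Z}(0)$. This quantity refers to the true block and is unknown to the algorithm. It is unaffected by merges and never increases.

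**Lemma 10.** *Suppose a clean epoch changes $Z$ to $Z'$, and $\delta_{B,Z'}>0$. Then*

$$V(Z')\le\max\{e^{-T},\ \kappa^{(1-11/\beta)\tau}\,V(Z)\}.$$

**Proof.** Let $\delta=\sum_{J\subseteq B}\delta_J$. Corollary 8(i), the inclusions $Z\subseteq Y_J$ and Observation 3(ii) give

$$0<\delta_{B,Z'}\le\delta\le\delta_{B,Z}.$$

Choose $J_0\subseteq B$ with $\delta_{J_0}\ge\delta/\beta$. Its depth stayed positive, so its process made $\tau$ steps. With Observation 3(i),

$$\operatorname{vol}K_{J_0,Y_{J_0}}(2\delta)\le(1+2\beta)^\beta\operatorname{vol}K_{J_0,Y_{J_0}}(0)\le(1+2\beta)^\beta\kappa^\tau\operatorname{vol}K_{J_0,Z}(2\delta).$$

For the other subspaces we use $K_{J,Y_J}(2\delta)\subseteq K_{J,Z}(2\delta)$. By Observation 3(ii), and by Observation 3(i) with $\delta\le\delta_{B,Z}$,

$$\prod_{J\subseteq B}\operatorname{vol}K_{J,Y_J}(2\delta)\le(1+2\beta)^\beta\kappa^\tau\operatorname{vol}K_{B,Z}(2\beta\delta)\le(1+2\beta)^{2\beta}\kappa^\tau V(Z).$$

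Corollary 8(ii) gives $V(Z')\le\prod_J\operatorname{vol}K_{J,D_J}(2\delta)$. If one factor is at most $e^{-T}$, we are done, since all factors are at most 1. Otherwise (Dig) yields

$$V(Z')\le e^{\tau/\beta}\beta^{2\beta^2}(1+2\beta)^{2\beta}\kappa^\tau V(Z).$$

Finally, $\beta^{2\beta^2}(1+2\beta)^{2\beta}\le e^{4\beta^3}\le e^{4\tau/\beta}$ and $e^5\le\kappa^{-11}$. □

**Theorem 11.** *Algorithm 1 terminates under every schedule. With lag $d$ it makes at most $(1+O(1/\beta))\,dT+O(\beta^{60})$ oracle calls, with absolute constants.*

*Suppose Assumption 4 holds. Let $X'\subseteq X$ be a compact box whose edges are at least $\varrho>0$ times as long as those of $X$, and suppose that*

$$\theta:=\varrho^{-1}\kappa^{(1-12/\beta)T/b}\le\tfrac12 .$$

*Then, under every schedule, the output satisfies*

$$f(\bar x)-\min_Xf\le2\theta\,\big(\max_{X'}f-\min_Xf\big).$$

**Proof.** Termination follows from the finiteness of the delays. Line 1 uses at most $d\tau$ calls per epoch, so each audit uses $O(\lceil d\tau/A\rceil\beta^9)=O(d\tau/\beta+\beta^9)$ calls. The set $Z\cup P$ always has $O(\beta^{38})$ points, and each is passed to Detect $O(\beta^{13})$ times. This proves the bound on the calls.

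Fix a block $B$. At most $\beta-1$ closing passes contain a merge in $B$, so some pass contains none. Since $Z$ is fixed, the $B$-parts of all points evaluated in a pass depend only on the subspaces inside $B$. By (Sep2) and Lemma 5, so do the reported edges meeting $B$. Hence no later pass contains a merge in $B$ either.

In the last pass, all points of $Z\cup P$ are therefore regular for all $J\subseteq B$. In particular, these subspaces are confirmed. Corollary 8(iii) and Observation 3(ii) give

$$f_B(\bar x_B)-\min_{X_B}f_B\le\delta_{B,Z}. \tag{3}$$

Put $\Omega_B:=\max_{X'_B}f_B-\min_{X_B}f_B$. We claim that $\delta_{B,Z}\le2\theta\,\Omega_B$, and may assume $\delta_{B,Z}>0$. The depth was then positive after every epoch, so Lemmas 9 and 10 imply $V(Z)\le\kappa^{(1-12/\beta)T}$.

By (2), $\psi_{B,Z}\le\Omega_B$ on $X'_B$. Contract $X'_B$ towards a minimiser of $\psi_{B,Z}$ by the factor $\alpha:=\delta_{B,Z}/(\delta_{B,Z}+\Omega_B)$. By convexity the image lies in $K_{B,Z}(0)$. Thus $(\alpha\varrho)^{|B|}\le V(Z)$ and $\alpha\le\theta\le\frac12$, which proves the claim. Summing (3) over all blocks completes the proof. □

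With known blocks, the centre of gravity method applied to all blocks simultaneously guarantees the factor $\kappa^{T/b}$ after $T$ calls. For lag 1 and large $T$, Theorem 11 matches this exponent up to a factor $1+O(1/\beta)$. The number of synchronisation points depends only on $\beta$, and at least $m/b$ separate subspaces exist throughout the run.

## 4 General Convex Functions

We remove the parameters by restarting with doubled budgets. Let $\beta_0:=\max\{24,\lceil\log_2m\rceil\}$. For $\nu\in\mathbb N_0$ put

$$T_\nu:=2^\nu\beta_0^{61},\qquad\beta_\nu:=\lfloor T_\nu^{1/61}\rfloor,\qquad\tau_\nu:=\lceil T_\nu/(5\beta_\nu^{13})\rceil,\qquad W_\nu:=[-2^{\beta_\nu},2^{\beta_\nu}]^M.$$

Then $\tau_\nu\ge\beta_\nu^4$, and the corresponding value of $T$ lies in $[T_\nu,2T_\nu]$.

The *centre* $\hat y$ is always a best point among those evaluated. Fix a sequence of rational points $z^\nu\in W_\nu$ that is dense in $\mathbb R^M$. Lines 2 and 3 of the following algorithm are needed only in Section 5.

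**Algorithm 2:** Solve

```
   for ν = 0, 1, 2, …                                    // stages
1      evaluate the output of SolveBox(W_ν, β_ν, τ_ν)
2      evaluate z^ν and choose the box X_ν as described below
3      evaluate the output of SolveBox(X_ν, β_ν, τ_ν)
```

In line 2, consider the polyhedron

$$G_\nu:=\{x\in\mathbb R^M\colon f(y)+\langle g(y),x-y\rangle\le f(\hat y)\text{ for all }y\text{ evaluated so far}\}.$$

It contains $\hat y\in W_\nu$ and all minimisers. Let $H_\nu$ be the smallest box containing $G_\nu\cap W_\nu$. For $X_\nu$ take a compact box with rational vertices and nonempty interior such that

$$H_\nu\subseteq X_\nu\subseteq W_\nu\cap\big(H_\nu+[-2^{-\nu},2^{-\nu}]^M\big).$$

By Theorem 11, stages $0,\dots,\nu$ together make $O(dT_\nu)$ calls under lag $d$.

**Theorem 12.** *Let $f\colon\mathbb R^M\to\mathbb R$ be convex and put $f^+:=\max_{[-1,1]^M}f$. Algorithm 2 has the following properties.*

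*(i) Under every schedule, $f(\hat y)$ is non-increasing and tends to $\inf f$. Every cluster point of the centres is optimal, and one exists if $\operatorname{Arg\,min}f$ is nonempty and bounded.*

*(ii) Suppose $f$ splits on $\mathbb R^M$ with block size $b$ and the schedule has lag $d$. Then, for every $x\in\mathbb R^M$ and $\varepsilon\in(0,1)$,*

$$f(\hat y)-f(x)\le\varepsilon\,(f^+-f(x))$$

*holds after at most*

$$Cd\,\Big(b\log\tfrac1\varepsilon+\big(b+\log m+\log(2+\|x\|_\infty)\big)^{61}\Big)$$

*oracle calls, where $C$ is an absolute constant.*

**Proof.** Let $f$ split on $\mathbb R^M$ with block size $b$. Consider the first stage with $\beta_\nu\ge b$, $x\in W_\nu$ and $T_\nu\ge9b\log\frac1\varepsilon$. Apply Theorem 11 to line 1 with $X'=[-1,1]^M$ and $\varrho=2^{-\beta_\nu}$. Since $\beta_\nu\ge24$, $T_\nu/b\ge\beta_\nu^{60}$ and $\kappa^{1/4}\le e^{-1/9}$,

$$2\theta\le2^{\beta_\nu+1}\kappa^{T_\nu/(2b)}\le\kappa^{T_\nu/(4b)}\le\varepsilon .$$

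After this stage, under every schedule,

$$f(\hat y)\le\varepsilon f^++(1-\varepsilon)\min_{W_\nu}f\le\varepsilon f^++(1-\varepsilon)f(x).$$

The minimality of $\nu$ and the bound $O(dT_\nu)$ give (ii).

As $b=m$ is always admissible and $x,\varepsilon$ are arbitrary, $f(\hat y)\to\inf f$. Cluster points are optimal by continuity. If $\operatorname{Arg\,min}f$ is nonempty and bounded, all level sets are bounded, so a cluster point exists. □

**Remark 13.** Suppose (Sep1) holds, but at points of nondifferentiability the oracle chooses subgradients arbitrarily. Draw $\xi$ uniformly from $[0,1]^M$ and apply the method to $f(\xi+\cdot)$. A convex function is differentiable almost everywhere. So, almost surely, $f$ is differentiable at all points of the countable set $\xi+\mathbb Q^M$. Then (Sep2) holds for the shifted function on the interior of any box on which (Sep1) holds. Thus Theorem 12(ii) and Theorem 14 apply almost surely to the shifted function under (Sep1) alone.

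## 5 Locally Separable Functions

A function may couple all its variables and still decompose near its minimisers. The asymptotic rate of Algorithm 2 is governed by this local structure.

**Theorem 14.** *Suppose $\operatorname{Arg\,min}f$ is nonempty and lies in the interior of a compact box $L$ on which $f$ splits with block size $b$. Let $\hat y^t$ be the centre of Algorithm 2 after $t$ calls under a schedule with lag $d$. Then*

$$\limsup_{t\to\infty}\big(f(\hat y^t)-\min f\big)^{1/t}\le e^{-c/(db)}$$

*with an absolute constant $c>0$.*

**Proof.** The sets $G_\nu$ are closed, convex and decreasing. Let $x$ belong to all of them. Theorem 12(i) gives $f(z^i)+\langle g(z^i),x-z^i\rangle\le\min f$ for all $i$. Let a subsequence of the $z^i$ tend to $x$. Since subgradients are locally bounded, $f(x)\le\min f$. Hence $\bigcap_\nu G_\nu=\operatorname{Arg\,min}f$.

Choose an open box $N\supseteq\operatorname{Arg\,min}f$ whose closure lies in the interior of $L$. By compactness, $G_\nu$ misses the boundary of $N$ for large $\nu$, and convexity then gives $G_\nu\subseteq N$. So for all large $\nu$ we have $\operatorname{Arg\,min}f\subseteq X_\nu\subseteq L$ and $\beta_\nu\ge b$.

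Theorem 11, applied to line 3 with $X'=X_\nu$, shows that after such a stage

$$f(\hat y)-\min f\le2\kappa^{T_\nu/(2b)}\big(\max_Lf-\min f\big).$$

The last stage completed within $t$ calls satisfies $t=O(dT_{\nu+1})=O(dT_\nu)$, which proves the claim. □

This statement is asymptotic. We do not bound the number of calls needed until $X_\nu\subseteq L$.

**Example 15.** Lagrangian relaxation of equality constraints $\sum_rA_rx_r=h$ over finite sets $\mathcal X_r$ leads to

$$f(y)=h^Ty+\sum_r\max_{x\in\mathcal X_r}(c_r^Tx-y^TA_rx).$$

Suppose the minimiser $y^*$ is unique. Let $I_r$ be the set of rows in which $A_rx$ is not the same for all maximisers of term $r$ at $y^*$. Near $y^*$, only these maximisers matter, so term $r$ is an affine function plus a function of $y_{I_r}$. Thus (Sep1) holds on a small box around $y^*$. Its blocks are the connected components of the hypergraph on $M$ with edges $I_r$. The rate in Theorem 14 therefore depends only on the constraints linked by ties at the optimum, however dense the matrices $A_r$ are.

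Our results give no improvement when the dependencies stay connected even near the minimisers. We do not know whether small overlapping supports allow a comparable bound with a single oracle.

## 6 A Lower Bound

The term $b\log\frac1\varepsilon$ in Theorem 12 and the exponent $1/b$ in Theorem 14 cannot be improved. This is essentially the lower bound of Nemirovski and Yudin [16]. We include a version of their argument in which one function serves for all accuracies.

**Observation 16.** *Let $1\le b\le m$. For every deterministic method there are a convex function $f$ and an oracle with the following properties. The function splits on $\mathbb R^M$ into the block $B=\{1,\dots,b\}$ and singletons, has a minimiser in $[-1,1]^M$, and satisfies $\min f=0$ and $f^+\le2$. The $t$-th point evaluated has value at least $\frac38\,16^{-t/b}$ for every $t$.*

**Proof.** Put $r_\ell:=8^{-\ell}/2$, $u^0:=0$ and $u^{\ell+1}:=u^\ell-r_\ell s^\ell$, with signs $s^\ell\in\{\pm1\}^B$ to be chosen. Define

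$$h_\ell(y):=2^{-\ell}\big(\|y_B-u^{\ell+1}\|_\infty-r_\ell/4\big),\qquad f:=\sup_{\ell\ge0}h_\ell .$$

Since $h_\ell(y)\to0$, we have $f\ge0$. Since $\sum_{k>\ell}r_k=r_\ell/7$, we have $f(y)=0$ for $y_B=\lim u^\ell\in[-1,1]^B$. Clearly $f^+\le2$.

The calls $\ell b+1,\dots,(\ell+1)b$ determine $s^\ell$. At such a call $y$, choose among the undecided coordinates a $j$ maximising $|y_j-u^\ell_j|$. Let $s^\ell_j$ be the sign of $y_j-u^\ell_j$, with $+1$ for zero. Whatever the remaining signs are, $\rho:=\|y_B-u^{\ell+1}\|_\infty$ is attained at a decided coordinate, and $\rho\ge r_\ell$. For $k>\ell$,

$$h_k(y)\le2^{-\ell-1}(\rho+r_\ell/7)\le\tfrac34\,2^{-\ell}\rho\le h_\ell(y).$$

So $f(y)$ and a subgradient supported on $B$ are determined by the signs already chosen. If $y_B$ has occurred before, the earlier answer is repeated, which ensures (Sep2). Finally, $f(y)\ge\frac34\,2^{-\ell}r_\ell=\frac38\,16^{-\ell}$ and $\ell\le t/b$. □
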